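\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{setting}[lemma]{Setting}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Lower bounds for artificial neural networks with unrestricted weights: A proof that every hidden layer counts for every tame nonlinear activation function}
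\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal approximation by artificial neural networks (ANNs) is known for all continuous nonpolynomial activation functions. In contrast, results on the necessity of many hidden layers usually depend on a special activation function, a bound on the weights, or a specially constructed input distribution. We prove a depth hierarchy with none of these restrictions. Let $\sigma$ be any nonaffine continuous activation function which grows at most polynomially and is definable in an o-minimal structure, such as ReLU, tanh, GELU, softsign, or a spline. For every $H\in\N$ and all large $d$ there is an ANN on $\R^d$ with $H+1$ hidden layers of width at most $d$ such that ANNs with $H$ hidden layers and arbitrary real weights need superpolynomially many parameters to approximate it to any fixed relative $L^2$-error below $1$ under the standard normal distribution. For piecewise polynomial $\sigma$ the lower bound is exponential in a power of $d$. For all other $\sigma$ it persists when the shallower ANN may use other, even trainable, definable activation functions. The proof turns an approximation of constant accuracy into a rank condition on high-order derivatives, to which methods from algebraic complexity theory apply.
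\end{abstract}

\tableofcontents

\section{Introduction}

Many proofs that artificial neural networks (ANNs) overcome the curse of dimensionality, notably those for high-dimensional PDEs \cite{HJKN,JSW}, construct networks with many hidden layers. It is natural to ask whether these layers are needed. Grohs, Ibragimov, Jentzen, and Koppensteiner \cite{GIJK} studied this question for the $L^2$-error under the standard normal distribution on $\R^d$. They exhibited target functions which ReLU ANNs of depth proportional to $d$ approximate with polynomially many parameters, whereas ReLU ANNs of depth $O(d^{1-\delta})$ do not. Their targets are normalized in $L^2$ and live on sets of exponentially small probability, and their lower bound assumes polynomially bounded weights.

Separations between one and two hidden layers are due to Eldan \& Shamir \cite{ES} and Daniely \cite{Dan}; see Bortolotto et al.\ \cite{BGO} for the standard normal distribution and bounded weights. Telgarsky \cite{Tel} and Gonon et al.\ \cite{GGJ} treat more hidden layers and arbitrary weights, but they rely on piecewise polynomial activation functions and on a large gap between the two depths. Recently, Safran \cite{Saf} separated all adjacent depths exponentially, with arbitrary weights, for the ReLU activation and an input distribution designed for this purpose. We know of no published superpolynomial separation between $H\ge2$ and $H+1$ hidden layers with arbitrary weights at constant accuracy, either under the standard normal distribution or for a smooth nonpolynomial activation function.

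For universal approximation, the role of the activation function was settled by Leshno et al.\ \cite{LLPS}. This article gives a similarly general answer for depth. We call $\sigma\colon\R\to\R$ \emph{tame} if it is continuous, grows at most polynomially, and is definable in an o-minimal structure (see Subsection~\ref{ss:omin}). Examples are ReLU and its powers, leaky ReLU, continuous splines with finitely many knots, softsign, rational functions without real poles, the logistic function, tanh, arctan, softplus, ELU, swish, mish, and GELU (cf.\ \cite{Bar,Spe}).

For an ANN $\Phi$ we write $\cH(\Phi)$ for its number of hidden layers, $\cP(\Phi)$ for its number of parameters, and $\cR_\sigma(\Phi)$ for its realization with activation $\sigma$. For $x\in\R^d$ and measurable $f\colon\R^d\to\R$ we put
\[
\varphi(x)=(2\pi)^{-d/2}e^{-|x|^2/2},\qquad \|f\|=\Big[\int_{\R^d}|f(x)|^2\varphi(x)\,dx\Big]^{1/2}.
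\]

\begin{theorem}\label{thm:intro}
Let $\sigma$ be tame and not affine, let $H\in\N$, and let $\varepsilon\in(0,1)$. Then there exist $c>0$ and $d_0\in\N$ such that for every $d\ge d_0$ there is an ANN $\Psi_d$ whose realization $f_d=\cR_\sigma(\Psi_d)\in C(\R^d,\R)$ satisfies $\|f_d\|=1$ and for which the following hold.
\begin{enumerate}
\item The ANN $\Psi_d$ has $H+1$ hidden layers with at most $d$ neurons each.
\item With $\inf\emptyset=\infty$ we have
\begin{equation}\label{eq:intro}
\inf\big\{\cP(\Phi)\colon \cH(\Phi)\le H,\ \|\cR_\sigma(\Phi)-f_d\|\le\varepsilon\big\}\ \ge\ d^{(\ln d)^c}.
\end{equation}
\item If $\sigma$ is piecewise polynomial, the infimum in \eqref{eq:intro} is at least $\exp(cd^{1/H})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is proved in Subsection~\ref{ss:proofintro}. We add some comments on its content.

The infimum in \eqref{eq:intro} runs over all real weights and biases. The zero function has error $1$, and $\varepsilon$ may be arbitrarily close to $1$. Hence, once a single hidden layer is removed, no ANN of polynomial size is appreciably better than the zero function. For affine $\sigma$ depth is irrelevant, so the theorem characterizes the tame activation functions with a depth hierarchy. Some regularity hypothesis is to be expected: Maiorov \& Pinkus \cite{MP} constructed an analytic sigmoid for which two hidden layers of width $O(d)$ approximate all continuous functions on a cube.

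The core of the article is the case where $\sigma$ is not piecewise polynomial. There Theorem~\ref{thm:main} gives more. The target can be taken to be
\begin{equation}\label{eq:target}
(x,y)\longmapsto\exp\big(-(y-p(x))^2/\tau^2\big),
\end{equation}
where $\tau>0$ is small and $p$ is an explicit multilinear polynomial which does not depend on $\sigma$. The shallower network may use skip connections, and each of its neurons may select its own activation function from any prescribed definable family. The same method shows that no network of bounded depth and polynomial size, transformers included, approximates the determinant arbitrarily well (Corollary~\ref{cor:det}).

Theorem~\ref{thm:intro} has two limitations. First, as in \cite{GIJK}, the normalized targets are large on a set of small probability. We do not quantify $\tau$, and, unlike in \cite{GIJK}, the weights of the deep ANN are not polynomially bounded. For ReLU, a hierarchy with polynomially bounded targets would imply depth separations for threshold circuits; see Vardi \& Shamir \cite{VS}. Second, the general bound \eqref{eq:intro} is superpolynomial but not exponential. Proposition~\ref{prop:converse} shows that an exponential bound for all tame $\sigma$ would imply exponential lower bounds for algebraic circuits of every constant depth.

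We now describe the argument for \eqref{eq:target}. An $L^2$-error of constant size carries no direct information about derivatives. However, a network which correlates with \eqref{eq:target} cannot be close to a polynomial in $y$ across the thin neighborhood of the graph of $p$. O-minimality then provides a point at which a derivative of high order $J$ in $y$ dominates all lower ones, whatever the weights are. At this point a derivative tensor of the network equals, up to a tensor of small rank and a small error, a multiple of a $J$-fold tensor product of coefficient tensors of $p$. We design $p$ so that $H$ hidden layers suffice for $p$ but not for this product.

Several ingredients come from earlier work. The normalization of a concentrated target is taken from \cite{GIJK}. The rank method is due to Nisan \& Wigderson \cite{NW}. Its version for groups of variables of unequal sizes, and the induction in Proposition~\ref{prop:rank}, are due to Limaye, Srinivasan, and Tavenas \cite{LST}, who also derived a depth hierarchy for exact algebraic computation; see \cite{BDS} for a related use of Diophantine approximation. Taylor expansions of ANNs were used in \cite{LTR,RT}. For piecewise polynomial $\sigma$ we adapt the layer-by-layer elimination of \cite{Saf}.

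Section~\ref{sec:basics} collects preliminaries. Section~\ref{sec:rank} defines $p$ and bounds the ranks of derivative tensors of ANNs. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:main} combines them.

\section{Basics on ANNs and definable functions}\label{sec:basics}

This section fixes the network classes and proves four auxiliary results. The most important is Lemma~\ref{lem:deriv}, which takes the place of a bound on the weights. It is an elementary relative of the parametrization theorem of Pila \& Wilkie \cite{PW}.

\subsection{O-minimal structures}\label{ss:omin}

An o-minimal structure consists of Boolean algebras of subsets of $\R^D$, $D\in\N$, which contain the semialgebraic sets and are stable under products and projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called \emph{definable}. A family of maps $(g_\theta)_{\theta\in\Theta}$ is definable if the set of all $(\theta,x,g_\theta(x))$ is. We use the following facts \cite{vdD}.
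\begin{enumerate}[label=(O\arabic*)]
\item Everything described by a first-order formula in definable data is definable. This includes compositions, derivatives, and the set of points near which a map is $C^q$, uniformly in families.
\item For each $q$, a definable map on $X\subseteq\R^D$ is defined and $C^q$ in a neighborhood of every point of $X$ outside a null set. For $D=1$ this null set is finite.
\item The sets in a definable family have a bounded number of connected components.
\item Every definable family of nonempty sets admits a definable choice function.
\end{enumerate}

\subsection{Classes of ANNs}

An ANN is a tuple $\Phi=((W_i,B_i))_{i=1}^L$ with $W_i\in\R^{l_i\times l_{i-1}}$ and $B_i\in\R^{l_i}$. Its realization $\cR_\sigma(\Phi)$ is the composition of the maps $x\mapsto W_ix+B_i$, with $\sigma$ applied componentwise between any two consecutive maps. We put $\cH(\Phi)=L-1$ and $\cP(\Phi)=\sum_il_i(l_{i-1}+1)$, and we call $\max_{0<i<L}l_i$ the width. Our lower bounds concern a larger class.

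\begin{definition}
An \emph{activation family} is a definable family $\cA$ of continuous functions $\R\to\R$. We denote by $\cF_\cA(D,H,N)$ the set of functions on $\R^D$ obtained as follows. There are at most $N$ neurons, each with a level in $\{1,\dots,H\}$. A neuron is a function $a\circ v$, where $a\in\cA$ and where the \emph{preactivation} $v$ is an affine function of the coordinates and the neurons of smaller level. The output is an affine function of the coordinates and all neurons. For $0<\|f\|<\infty$ and a class $\cF$ of this form we put
\[
\cE(f,\cF)=\inf_{F\in\cF}\|F-f\|/\|f\|\in[0,1].
\]
\end{definition}

The class $\cF_\cA(D,H,N)$ is a definable family. If $\sigma\in\cA$, it contains every $\cR_\sigma(\Phi)\in C(\R^D,\R)$ with $\cH(\Phi)\le H$ and $\cP(\Phi)\le N$. Affine substitutions of the input preserve $H$ and $N$. By Fubini's theorem, $\cE$ therefore does not decrease when we add input variables on which $f$ does not depend.

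\begin{lemma}\label{lem:smooth}
For every activation family $\cA$ and $q\in\N$ there is an activation family $\cA^\circ$ of $C^q$ functions such that every member of $\cF_\cA(D,H,N)$ is a locally uniform limit of members of $\cF_{\cA^\circ}(D,H,N)$.
\end{lemma}

\begin{proof}
By (O2) and (O3), the set $S_a$ of points near which $a\in\cA$ is not $C^q$ has uniformly bounded cardinality. Fix a piecewise polynomial $C^q$ function $\chi\colon\R\to[0,1]$ which equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $\cA^\circ$ consist of the functions
\[
u\longmapsto a(u)+\sum_{c\in S_a}\chi\big(\tfrac{u-c}s\big)\big(a(c)-a(u)\big),
\]
where $a\in\cA$ and $2s>0$ is smaller than the distance between any two points of $S_a$. This family is definable. Its members are $C^q$ because they are constant near each $c\in S_a$, and they converge uniformly to $a$ as $s\to0$. Induction over the levels gives the claim.
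\end{proof}

\subsection{Derivatives of bounded definable functions}

\begin{lemma}\label{lem:deriv}
Let $g_\theta\colon X_\theta\to[-L,L]^m$ be a definable family with $X_\theta\subseteq[-R,R]^D$, and let $q\in\N$, $\delta>0$. Then there is $M$, independent of $\theta$, with the following property. If $\vol(X_\theta)\ge\delta$, then $X_\theta$ has an interior point near which $g_\theta$ is $C^q$ and at which all its partial derivatives of order at most $q$ are bounded by $M$.
\end{lemma}

\begin{proof}
Let $V_\theta$ be the open set of points near which $g_\theta$ is defined and $C^1$. By (O2) it has full measure in $X_\theta$. Let $g$ be a component of $g_\theta$. By (O3) there is a uniform bound $b$ for the number of intervals in which a line parallel to the $i$-th axis meets $V_\theta\cap\{\partial_ig>0\}$ or $V_\theta\cap\{\partial_ig<0\}$. The integral of $|\partial_ig|$ over each such interval is at most $2L$. Hence
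\[
\int_{V_\theta}|\partial_ig|\le4bL(2R)^{D-1}.
\]
By Markov's inequality there is $M'$, independent of $\theta$, such that the open set $U_\theta\subseteq V_\theta$ on which all first derivatives have modulus less than $M'$ satisfies $\vol(X_\theta\setminus U_\theta)\le\delta/(2q)$. The maps $(g_\theta,\nabla g_\theta)$ on $U_\theta$ again form a bounded definable family. After $q$ such steps a set of volume at least $\delta/2$ remains, and any of its points will do.
\end{proof}

\subsection{Integrable profiles}

We write $\|\cdot\|_2$ for the norm of $L^2(\R)$ with Lebesgue measure, and $\Delta_s$ for the difference operator $\Delta_sg(u)=g(u+s)-g(u)$. Piecewise polynomial functions have finitely many pieces.

\begin{lemma}\label{lem:bump}
Let $\sigma$ be tame and not a polynomial. Then there is $q\in\N$ such that $\psi_\sigma=\Delta_1^q\sigma$ is nonzero, bounded, and integrable, and has compact support if $\sigma$ is piecewise polynomial. The functions $z\mapsto\psi_\sigma(az+b)$, $a\ne0$, span a dense subspace of $L^2(\R)$.
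\end{lemma}

\begin{proof}
Let $\kappa\in\N$ satisfy $\sigma(u)=O(|u|^\kappa)$ as $|u|\to\infty$, and put $q=\kappa+2$. On some half-line $[u_0,\infty)$ the function $\sigma$ is $C^{q+1}$ and each of these derivatives has constant sign. For $1\le j\le q$ the function $|\sigma^{(j)}|$ is monotone there, so for large $u$
\[
\tfrac u2|\sigma^{(j)}(u)|\le\int_{u/2}^{2u}|\sigma^{(j)}|=|\sigma^{(j-1)}(2u)-\sigma^{(j-1)}(u/2)|.
\]
Induction gives $\sigma^{(q)}(u)=O(u^{-2})$, and the same holds at $-\infty$. By the mean value theorem, $\psi_\sigma$ is bounded and integrable. If $\sigma$ is piecewise polynomial, its two outer pieces have degree less than $q$, so $\psi_\sigma$ has compact support.

Suppose that $\psi_\sigma=0$. Then $\sigma$ agrees on $\mathbb Z$ with a polynomial $P$ of degree less than $q$. The definable set $\{\sigma=P\}$ therefore contains a half-line, and the recursion $\Delta_1^q(\sigma-P)=0$ gives $\sigma=P$, a contradiction.

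Finally, if $\chi\in L^2(\R)$ is orthogonal to all $\psi_\sigma(a\,\cdot+b)$, then $\widehat\chi(\xi)\widehat{\psi_\sigma}(\xi/a)=0$ for almost all $\xi$ and all rational $a\ne0$. Since $\widehat{\psi_\sigma}$ has no zero on some interval, $\chi=0$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\psi\in L^1(\R)\cap L^2(\R)$ and $q\in\N$. Let $e_q(R)$ be the distance in $L^2([-R,R])$ from $\psi$ to the polynomials of degree at most $q$. Then $e_q(R)\to\|\psi\|_2$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By scaling and the equivalence of norms, such a polynomial of norm $1$ in $L^2([-R,R])$ is bounded by $C_qR^{-1/2}$ on $[-R,R]$. The orthogonal projection of $\psi$ onto these polynomials thus has norm at most $C_qR^{-1/2}\int|\psi|$.
\end{proof}

\section{Upper bounds for the ranks of derivative tensors}\label{sec:rank}

The goal of this section is Proposition~\ref{prop:rank}, an estimate which holds at every point and for all weights. It rests on Lemma~\ref{lem:euclid}, which records the arithmetic properties of the polynomial $p$ from Setting~\ref{set}.

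\subsection{Polynomials built from the Euclidean algorithm}

\begin{setting}\label{set}
Let $H,\Lambda\in\N$. Put $k_{-1}=k_0=a_1=1$ and
\[
k_h=a_hk_{h-1}+k_{h-2},\qquad a_{h+1}=4\Lambda k_h\qquad(1\le h\le H).
\]
Put
\[
k=k_H,\qquad J=4\Lambda k,\qquad K=k_{H+1}=Jk,\qquad n=4(K+1)^{2K},
\]
and write $[n]=\{1,\dots,n\}$. Let $r_H=0$, $r_{H-1}=1$, and $r_{h-2}=a_hr_{h-1}+r_h$ for $h=H,\dots,1$.

A \emph{row group} is a vector of real variables indexed by $[n]^{r_{-1}}$, and a \emph{column group} is one indexed by $[n]^{r_0}$. A \emph{gadget of order} $h\in\{-1,\dots,H\}$ is a family of polynomials $U(\beta)$, $\beta\in[n]^{r_h}$, in $k_h$ groups of variables, defined recursively. A gadget of order $-1$ is a row group, and a gadget of order $0$ is a column group. For $h\ge1$ take a gadget $U'$ of order $h-2$ and gadgets $U_1,\dots,U_{a_h}$ of order $h-1$, all in disjoint groups, and put
\begin{equation}\label{eq:gadget}
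U(\beta)=\sum_{\beta_1,\dots,\beta_{a_h}\in[n]^{r_{h-1}}}U'(\beta_1,\dots,\beta_{a_h},\beta)\prod_{j=1}^{a_h}U_j(\beta_j).
\end{equation}
A gadget of order $H$ is a single polynomial. Let $p_1,\dots,p_J$ be gadgets of order $H$ on disjoint sets of groups $I_1,\dots,I_J$. Put $I=I_1\cup\dots\cup I_J$, so that $|I|=K$. Let $D$ be the total number of variables, and let
\[
p=p_1+\dots+p_J\colon\R^D\to\R.
\]
\end{setting}

For $B\subseteq I$, a \emph{$B$-tensor} is a real array with one entry for each way of selecting one variable from every group in $B$. We view it as a matrix whose rows correspond to the selections from the row groups and whose columns correspond to the selections from the column groups. An $\emptyset$-tensor is a scalar. We put
\[
\rho(T)=\frac{\operatorname{rank}T}{\sqrt{\#\text{rows}\cdot\#\text{columns}}},\qquad w(B)=ir_{-1}-jr_0,
\]
where $B$ has $i$ row groups and $j$ column groups. For $B$-tensors $T,T'$ and a $B'$-tensor $S$ with $B\cap B'=\emptyset$ we have
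\begin{equation}\label{eq:rho}
\rho(T)\le n^{-|w(B)|/2}\le1,\quad \rho(T+T')\le\rho(T)+\rho(T'),\quad\rho(T\otimes S)=\rho(T)\rho(S).
\end{equation}
We write $\partial_Bv$ for the $B$-tensor of all mixed partial derivatives of a function $v$ which involve one variable from every group in $B$.

\begin{lemma}\label{lem:euclid}
Assume Setting~\ref{set}. Then
\begin{enumerate}
\item $k\ge r_{-1}\ge r_0\ge\dots\ge r_H$,
\item for $1\le h\le H$ and $A\subseteq I$ with $0<|A|<k_h$ we have $|w(A)|\ge r_{h-1}\ge k/(2k_h)$, and
\item each $\partial_{I_j}p_j$ is a constant permutation matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursions show that $r_h$ is nonincreasing and that $k_hr_{h-1}+k_{h-1}r_h$ does not depend on $h\in\{0,\dots,H\}$. Its value at $h=H$ is $k$. This gives $r_{-1}+r_0=k$ and $2k_hr_{h-1}\ge k$, and in particular (i).

Put $e_{-1}=(1,0)$, $e_0=(0,1)$, and $e_h=a_he_{h-1}+e_{h-2}$. The coordinates of $e_h$ add up to $k_h$, the linear form $(i,j)\mapsto ir_{-1}-jr_0$ maps $e_h$ to $(-1)^{h+1}r_h$, and $e_{h-1},e_h$ is a basis of $\mathbb Z^2$. Write the numbers of row and column groups in $A$ as $ue_{h-1}+ve_h$ with $u,v\in\mathbb Z$. From $0<uk_{h-1}+vk_h<k_h$ we get $u\ne0$ and $uv\le0$. Hence $|w(A)|=|ur_{h-1}-vr_h|\ge r_{h-1}$, which proves (ii).

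For (iii), regard the index of a variable as a string of digits from $[n]$. By induction on $h$, a gadget of order $h$ has the following description. There are $r_h$ free digit positions, which lie in row groups for odd $h$ and in column groups for even $h$. All other positions are matched in pairs, each consisting of a position in a row group and a position in a column group. The polynomial $U(\beta)$ is the sum of all monomials with one variable per group in which the free positions carry $\beta$ and matched positions carry equal digits. Indeed, in \eqref{eq:gadget} the positions carrying $\beta_j$ in $U'$ and in $U_j$ are of opposite types and become matched. For $h=H$ no position is free, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:choice}
For every $H\in\N$ there is $c>0$ such that for all large $d$ there is $\Lambda\in\N$ for which the numbers in Setting~\ref{set} satisfy
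\[
D+1\le n^{k+1}\le d\qquad\text{and}\qquad n^{\Lambda k/H-1}\ge d^{(\ln d)^c}.
\]
\end{lemma}

\begin{proof}
Put $W(\Lambda)=n^{k+1}$. Lemma~\ref{lem:euclid} gives $D+1\le Kn^k+1\le W(\Lambda)$. Both $k$ and $K$ are polynomials in $\Lambda$. Hence there is $C=C(H)$ with $\ln W(\Lambda+1)\le2\ln W(\Lambda)\le\Lambda^C$ for large $\Lambda$. Choose the largest $\Lambda$ with $W(\Lambda)\le d$. For large $d$ we get $W(\Lambda)\ge d^{1/2}$ and $\Lambda\ge(\ln d)^{1/C}$. Since $k\ge2$, we also have $\Lambda k/H-1\ge\Lambda(k+1)/(2H)$ for large $d$. Thus $n^{\Lambda k/H-1}\ge d^{\Lambda/(4H)}$, and any $c<1/C$ works.
\end{proof}

\subsection{Derivative tensors of ANNs}

\begin{proposition}\label{prop:rank}
Assume Setting~\ref{set}, let $\cA$ be an activation family of $C^K$ functions, and let $N\in\N$ satisfy $N\le n^{\Lambda k/H-1}$. Then $\rho(\partial_IF(x))\le1/4$ for all $F\in\cF_\cA(D,H,N)$ and $x\in\R^D$.
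\end{proposition}

\begin{proof}
We show by induction on $h\in\{0,\dots,H\}$ that
\begin{equation}\label{eq:ind}
\rho(\partial_Bv(x))\le(NK^K)^h\,n^{-\Lambda k}
\end{equation}
whenever $|B|\ge k_{h+1}$ and $v$ is an affine function of the coordinates and the neurons of level at most $h$. For $h=0$ the tensor vanishes because $k_1=2$.

Let $h\ge1$, and let $a\circ u$ be a neuron of level at most $h$. Fa\`a di Bruno's formula gives
\[
\partial_B(a\circ u)=\sum_\pi a^{(|\pi|)}(u)\bigotimes_{A\in\pi}\partial_Au,
\]
where $\pi$ runs over the at most $K^K$ partitions of $B$. If $\pi$ has a block of size at least $k_h$, then \eqref{eq:rho} and the induction hypothesis bound $\rho$ of this summand by $(NK^K)^{h-1}n^{-\Lambda k}$. Otherwise $\pi$ has at least $k_{h+1}/k_h\ge4\Lambda k_h$ blocks, and each satisfies $|w(A)|\ge k/(2k_h)$ by Lemma~\ref{lem:euclid}. Then \eqref{eq:rho} bounds $\rho$ of the summand by $n^{-\Lambda k}$. Summation over partitions and neurons yields \eqref{eq:ind}.

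For $h=H$ and $B=I$ the right-hand side of \eqref{eq:ind} is at most $(K^K/n)^H\le1/4$.
\end{proof}

\section{Lower bounds for the size of ANNs with $H$ hidden layers}\label{sec:lower}

The central result of this section is Theorem~\ref{thm:lower}, which applies to all activation families. Its proof uses Lemma~\ref{lem:deriv} twice to find a point at which Lemma~\ref{lem:wall} contradicts Proposition~\ref{prop:rank}. Piecewise polynomial activation functions cannot produce $p$ at fixed depth and size. They receive their own target in Proposition~\ref{prop:pplower}, which relies on Lemma~\ref{lem:sz}.

\subsection{Large rank near the graph of $p$}

For functions of $(x,y)\in\R^D\times\R$, the operators $\partial_B$ act on $x$ with $y$ fixed.

\begin{lemma}\label{lem:wall}
Assume Setting~\ref{set}. For every $M\ge1$ there is $\tau_0\in(0,1]$ with the following property. Let $\tau\in(0,\tau_0)$, $F\in C^K(\R^D\times\R)$, and $x_0\in[-M,M]^D$, and let $\zeta$ be a real function which is $C^K$ near $x_0$. Put
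\[
G(x,z)=F(x,p(x)+\tau z),\qquad G_m(x)=(\partial_z^mG)(x,\zeta(x)).
\]
Assume that $|G_J(x_0)|\ge1/M$. Assume also that $M$ bounds the entries of $\partial_B\zeta(x_0)$ for all $B\subseteq I$, and those of $\partial_BG_m(x_0)$ for all $0\le m<J$ and $|B|\le K-m$. Then $y_0=p(x_0)+\tau\zeta(x_0)$ satisfies
\[
\rho(\partial_IF(x_0,y_0))\ge1/2.
\]
\end{lemma}

\begin{proof}
Put $q=p+\tau\zeta$ and $\widetilde F(x,s)=F(x,q(x)+s)$. Then $F(x,y_0)=\widetilde F(x,y_0-q(x))$ and $\partial_s^m\widetilde F(x,0)=\tau^{-m}G_m(x)$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_IF(x_0,y_0)=\sum_{B\subseteq I}\ \sum_\pi(-\tau)^{-|\pi|}\,\partial_BG_{|\pi|}(x_0)\otimes\bigotimes_{A\in\pi}\partial_Aq(x_0),
\end{equation}
where $\pi$ runs over the partitions of $I\setminus B$. There are at most $(K+1)^K$ summands. Let $S$ be the sum of those for which $\pi$ has a block of size less than $k$, and let $T$ be the sum of the others.

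A block $A$ of size less than $k$ satisfies $|w(A)|\ge r_{H-1}=1$ by Lemma~\ref{lem:euclid}. Hence \eqref{eq:rho} gives
\[
\rho(S)\le(K+1)^Kn^{-1/2}=1/2,
\]
however large the entries of $S$ may be.

Since $|I|=Jk$, every summand of $T$ has $|\pi|\le J$. Those with $|\pi|<J$ are $O(\tau^{1-J})$, where all implied constants depend only on $M$, $H$, and $\Lambda$. If $|\pi|=J$, then $B=\emptyset$ and all blocks have size $k$. For such a block $A$ we have $\partial_Aq(x_0)=\partial_Ap(x_0)+O(\tau)$, and $\partial_Ap=0$ unless $A$ is one of $I_1,\dots,I_J$. Therefore
\[
\frac{(-\tau)^J}{G_J(x_0)}\,T=\bigotimes_{j=1}^J\partial_{I_j}p_j+O(\tau).
\]
The tensor product is a permutation matrix. For small $\tau$ the matrix $T$ is thus invertible, and $\rho(S+T)\ge\rho(T)-\rho(S)\ge1/2$.
\end{proof}

\subsection{Lower bounds for arbitrary activation families}

In Setting~\ref{set} put $\omega=\int_{\R^D}\varphi(x)\varphi(p(x))\,dx>0$. For $\psi\in L^2(\R)$ and $\tau>0$ let
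\[
\psi^{[\tau]}(x,y)=\psi\big((y-p(x))/\tau\big).
\]
The substitution $y=p(x)+\tau z$ and dominated convergence show that
\begin{equation}\label{eq:norm}
\lim_{\tau\to0}\tau^{-1}\|\psi^{[\tau]}\|^2=\omega\|\psi\|_2^2.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume Setting~\ref{set}. Let $\cA$ be an activation family, let $\psi\in L^1(\R)\cap L^2(\R)$ be nonzero, and let $N\in\N$ satisfy $N\le n^{\Lambda k/H-1}$. Then
\[
\lim_{\tau\to0}\cE\big(\psi^{[\tau]},\cF_\cA(D+1,H,N)\big)=1.
\]
\end{theorem}

\begin{proof}
Take $\cA^\circ$ from Lemma~\ref{lem:smooth} with $q=K$, and take $e_J(R)$ from Lemma~\ref{lem:poly}. Fix $R\ge1$ with $e_J(R)>0$, fix $\delta\in(0,e_J(R))$, and choose $\eta\in(0,1]$ with $\eta(2R)^{J+1/2}\le\delta$. For $F\in\cF_{\cA^\circ}(D+1,H,N)$ and $\tau\in(0,1]$ put $G(x,z)=F(x,p(x)+\tau z)$. These functions form one definable family. The constants $M_1,M_2,M_3,\tau_0$ below do not depend on $F$, $\tau$, or $x$. Call $x\in[-R,R]^D$ \emph{exceptional} if
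\[
\|G(x,\cdot)-\psi\|_{L^2([-R,R])}<e_J(R)-\delta.
\]

\emph{Step 1: a distinguished point above each exceptional $x$.} Let $x$ be exceptional and put $L=2\|\psi\|_2$. The norm of $G(x,\cdot)$ in $L^2([-R,R])$ is at most $L$. Hence $\{z\in[-R,R]\colon|G(x,z)|\le L\}$ has measure at least $2R-1\ge1$. Apply Lemma~\ref{lem:deriv} to the restrictions of $G(x,\cdot)$ to these sets, with $(F,\tau,x)$ as the parameter. We obtain $M_1$ and $z_0\in[-R,R]$ with $|\partial_z^mG(x,z_0)|\le M_1$ for $0\le m<J$.

If $|\partial_z^JG(x,\cdot)|<\eta$ held on all of $[-R,R]$, then $G(x,\cdot)$ would be within $\delta$ of a Taylor polynomial of degree less than $J$ in $L^2([-R,R])$. This is impossible for exceptional $x$. So there is a point $z\in[-R,R]$ nearest to $z_0$ with $|\partial_z^JG(x,z)|\ge\eta$. Strictly between $z_0$ and $z$ the $J$-th derivative is bounded by $1$. Taylor's formula gives, with $M_2=(M_1+1)e^{2R}$,
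\begin{equation}\label{eq:point}
|\partial_z^JG(x,z)|\ge\eta,\qquad|\partial_z^mG(x,z)|\le M_2\quad(0\le m<J).
\end{equation}

\emph{Step 2: exceptional points are rare.} Let $X$ be the set of $x\in[-R,R]^D$ for which some $z\in[-R,R]$ satisfies \eqref{eq:point}. By (O1) and (O4) we can select such a $z=\zeta(x)$ definably in $(F,\tau,x)$. Put $G_m(x)=(\partial_z^mG)(x,\zeta(x))$. The maps
\[
X\ni x\longmapsto(\zeta(x),G_0(x),\dots,G_{J-1}(x))
\]
form a bounded definable family. Suppose that $\vol(X)\ge\delta$. Lemma~\ref{lem:deriv} then provides $M_3$ and a point $x_0\in X$ near which this map is $C^K$ and at which its derivatives of order at most $K$ are bounded by $M_3$.

Let $\tau_0$ be given by Lemma~\ref{lem:wall} for $M=\max\{R,M_3,1/\eta\}$. For $\tau<\tau_0$ we get $\rho(\partial_IF(x_0,y_0))\ge1/2$. This contradicts Proposition~\ref{prop:rank} for $F(\cdot,y_0)$. Hence for $\tau<\tau_0$ the exceptional points have volume less than $\delta$.

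\emph{Step 3: integration.} Let $Q_\tau=\{(x,p(x)+\tau z)\colon(x,z)\in[-R,R]^{D+1}\}$. Since $\varphi\le1$, Step 2 gives for $\tau<\tau_0$
\[
\frac1\tau\int_{Q_\tau}|F-\psi^{[\tau]}|^2\varphi\ \ge\ (e_J(R)-\delta)^2\Big[\int_{[-R,R]^D}\varphi(x)\min_{|z|\le R}\varphi(p(x)+\tau z)\,dx-\delta\Big].
\]
The set $Q_\tau$ is compact, so by Lemma~\ref{lem:smooth} this inequality extends to all $F\in\cF_\cA(D+1,H,N)$. Take the infimum over $F$ and let first $\tau\to0$, then $\delta\to0$, and then $R\to\infty$. Lemma~\ref{lem:poly} yields
\[
\liminf_{\tau\to0}\ \inf_F\ \tau^{-1}\|F-\psi^{[\tau]}\|^2\ge\omega\|\psi\|_2^2.
\]
Together with \eqref{eq:norm} this proves the theorem.
\end{proof}

\subsection{Lower bounds for piecewise polynomial activation functions}

\begin{setting}\label{set:pp}
Let $\sigma$ be continuous and piecewise polynomial but not a polynomial, with $b$ breakpoints and pieces of degree at most $\kappa\in\N$. Let $H,m\in\N$ and put $D_h=(m+1)^h$. For $h\ge1$ write the points of $\R^{D_h}$ as $(u,y)$ with $u\in\R^{D_{h-1}\times m}$ and $y\in\R^{D_{h-1}}$, and define $s(u)\in[0,1]^{D_{h-1}}$ by
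\[
s(u)_j=\sum_{i=1}^m2^{-i}\,\one[u_{j,i}>0].
\]
For $\tau>0$ define $g_h\colon\R^{D_h}\to\R$ by $g_0=\psi_\sigma$ (cf.\ Lemma~\ref{lem:bump}) and
\[
g_h(u,y)=\one\big[\max\nolimits_{j,i}|u_{j,i}|<1\big]\;g_{h-1}\big((y-s(u))/\tau\big).
\]
Finally, let $f^\tau(x)=g_H(x/\tau)$ for $x\in\R^{D_H}$.
\end{setting}

\begin{lemma}\label{lem:sz}
Assume Setting~\ref{set:pp}, let $h,q\in\N$, and let $u$ be uniformly distributed on $(-1,1)^{D_{h-1}\times m}$. Then
\[
\limsup_{t\to0}\ \sup_P\ \mathbb P\big(P(u,\cdot)\text{ has a zero in }s(u)+[-t,t]^{D_{h-1}}\big)\le q2^{-m},
\]
where $P$ runs over the nonzero polynomials on $\R^{D_h}$ of degree at most $q$.
\end{lemma}

\begin{proof}
Choose $t_\nu\to0$ and $P_\nu$ along which the upper limit is attained. After normalizing and passing to a subsequence, $P_\nu\to P\ne0$. If $u$ lies in the event for infinitely many $\nu$, then $P(u,s(u))=0$. By Fatou's lemma it suffices to bound the probability of this equality.

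Write $P(u,y)=\sum_\alpha u^\alpha P_\alpha(y)$ and fix $\alpha$ with $P_\alpha\ne0$. The coordinates of $s(u)$ are independent and uniform on sets of size $2^m$. By the Schwartz--Zippel lemma, $P_\alpha(s(u))=0$ has probability at most $q2^{-m}$. On each remaining orthant, $s$ is constant and $P(\cdot,s)$ is a nonzero polynomial, whose zero set is null.
\end{proof}

\begin{proposition}\label{prop:pplower}
Assume Setting~\ref{set:pp} and let $N\in\N$. Then
\[
\liminf_{\tau\to0}\cE\big(f^\tau,\cF_{\{\sigma\}}(D_H,H,N)\big)^2\ge1-HNb\kappa^H2^{-m}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=Nb\kappa^H2^{-m}$. We may assume $\gamma<1$. Fix $R\ge2$ such that $\psi_\sigma$ vanishes outside $[-R,R]$, and let $\tau\le1/R$. Then $g_h$ vanishes outside $Q_h=[-R,R]^{D_h}$.

Define $\cG_h$ like $\cF_{\{\sigma\}}(D_h,h,N)$, except that a polynomial of degree at most $\kappa^{H-h}$ in the input may be added to each preactivation and to the output. In particular, $\cG_0$ consists of the polynomials of degree at most $\kappa^H$. With Lebesgue integrals, put
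\[
E_h=\inf_{F\in\cG_h}\int_{Q_h}|F-g_h|^2\Big/\int_{Q_h}|g_h|^2.
\]

Let $h\ge1$ and $F\in\cG_h$. Consider the at most $Nb$ nonzero polynomials $v-c$, where $v$ is a preactivation of level $1$ and $c$ is a breakpoint. Call $u\in(-1,1)^{D_{h-1}\times m}$ \emph{good} if none of them has a zero on the box $\{u\}\times(s(u)+\tau Q_{h-1})\subseteq Q_h$. By Lemma~\ref{lem:sz}, the good $u$ form a fraction at least $1-\gamma-o(1)$ as $\tau\to0$, uniformly in $F$.

For good $u$, each neuron of level $1$ is a polynomial of degree at most $\kappa^{H-h+1}$ on this box. Hence $z\mapsto F(u,s(u)+\tau z)$ agrees on $Q_{h-1}$ with a member of $\cG_{h-1}$, while $g_h(u,s(u)+\tau z)=g_{h-1}(z)$. Integration over $z$ and $u$ gives $E_h\ge(1-\gamma-o(1))E_{h-1}$. Therefore
\[
\liminf_{\tau\to0}E_H\ge(1-H\gamma)E_0.
\]
The function $f^\tau$ vanishes outside $\tau Q_H$, and $\varphi=(1+o(1))\varphi(0)$ on this cube. The squared relative error in the statement is thus at least $(1-o(1))E_H$. Finally, $E_0$ does not depend on $\tau$ and tends to $1$ as $R\to\infty$ by Lemma~\ref{lem:poly}.
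\end{proof}

\section{Upper bounds for the size of ANNs with $H+1$ hidden layers}\label{sec:upper}

Propositions~\ref{prop:upper} and~\ref{prop:ppupper} approximate the two targets from Section~\ref{sec:lower} by ANNs whose size does not depend on $\tau$. Both use the classical finite difference constructions in Lemma~\ref{lem:emul} (cf.\ \cite{LLPS,LTR}).

\subsection{Limits of ANNs of fixed size}

Fix $\sigma$. We call a map on an open subset of a Euclidean space \emph{$(h,w)$-emulable} if it is a locally uniform limit of realizations of ANNs with $h$ hidden layers and width at most $w$. Affine maps may be composed on either side at no cost. For maps with equal $h$ that are evaluated in parallel, the widths add. The composition of an $(h,w)$-emulable and an $(h',w)$-emulable map is $(h+h',w)$-emulable on the open set where it is defined.

\begin{lemma}\label{lem:emul}
Let $\sigma$ be tame.
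\begin{enumerate}
\item If $\sigma$ is not piecewise polynomial, then for all $q\in\N$ the map $u\mapsto u^q$ is $(1,q+1)$-emulable and the product of $q$ numbers is $(1,2^q(q+1))$-emulable.
\item In Setting~\ref{set:pp}, the identity on $\R$ and the map $u\mapsto\one[u>0]$ on $\R\setminus\{0\}$ are $(1,\kappa+1)$-emulable.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), (O2) provides a point $c$ near which $\sigma$ is $C^q$ and at which $\sigma^{(q)}(c)\ne0$, since otherwise $\sigma$ would be piecewise polynomial. Then $t^{-q}\Delta_{tu}^q\sigma(c)\to\sigma^{(q)}(c)u^q$ locally uniformly as $t\to0$. Products follow from
\begin{equation}\label{eq:polar}
u_1\cdots u_q=\frac1{2^qq!}\sum_{\epsilon\in\{-1,1\}^q}\epsilon_1\cdots\epsilon_q\,(\epsilon_1u_1+\dots+\epsilon_qu_q)^q.
\end{equation}
In (ii), the same argument with $q=1$ gives the identity. Moreover, there are a breakpoint $c$ and $j\le\kappa$ with $\sigma^{(j)}(c-)\ne\sigma^{(j)}(c+)$. As $t\downarrow0$, the functions $t^{-2j}(\Delta^j_{t^2}\sigma)(c+tu)$ converge to $\sigma^{(j)}(c\pm)$ locally uniformly on $\{\pm u>0\}$.
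\end{proof}

\subsection{ANN approximations of the two targets}

\begin{proposition}\label{prop:upper}
Let $\sigma$ be tame and not piecewise polynomial, let $\psi\in L^2(\R)$ be nonzero, and let $\delta>0$. Then there is $w_0=w_0(\sigma,\psi,\delta)$ such that the following holds in Setting~\ref{set}. For all sufficiently small $\tau$ there is an ANN $\Psi$ with $H+1$ hidden layers and width at most $\max\{n^{k+1},w_0\}$ such that
\[
\|\cR_\sigma(\Psi)-\psi^{[\tau]}\|\le\delta\|\psi^{[\tau]}\|.
\]
\end{proposition}

\begin{proof}
The gadgets which occur in $p$ form a forest with $K$ leaves in which each inner node has at least two children. So there are fewer than $2K$ of them. For $1\le h\le H$ consider the map which sends $y$ and the values of all gadgets of order less than $h$ to $y$ and the values of all gadgets of order at most $h$. By \eqref{eq:gadget} and Lemma~\ref{lem:euclid}, computing or copying one gadget takes at most $n^k$ products of at most $k$ factors. By Lemma~\ref{lem:emul} this map is emulable with one hidden layer of width
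\[
2K\cdot n^k\cdot2^k(k+1)\le n^{k+1}.
\]
Hence $(x,y)\mapsto(y-p(x))/\tau$ is $(H,n^{k+1})$-emulable. Let $v_\nu$ be realizations converging to it.

By Lemma~\ref{lem:bump} there is a bounded $\chi\in L^2(\R)$, realized by one hidden layer of some width $w_0$, with $\|\chi-\psi\|_2<\delta\|\psi\|_2$. By \eqref{eq:norm} we have $\|\chi^{[\tau]}-\psi^{[\tau]}\|<\delta\|\psi^{[\tau]}\|$ for small $\tau$. Dominated convergence gives $\|\chi\circ v_\nu-\chi^{[\tau]}\|\to0$, so $\chi\circ v_\nu$ is the required realization for large $\nu$.
\end{proof}

\begin{proposition}\label{prop:ppupper}
Assume Setting~\ref{set:pp}. There is $w_0=w_0(\sigma)$ such that for every $\tau>0$ the function $f^\tau$ is a limit with respect to $\|\cdot\|$ of realizations of ANNs with $H+1$ hidden layers and width at most $\max\{4(\kappa+1)D_H,w_0\}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:emul}, for $1\le h\le H$ the map
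\[
\R^{D_h}\times\R\ni(u,y,t)\longmapsto\Big(\frac{y-s(u)}\tau,\ t+\sum_{j,i}\big(\one[u_{j,i}>1]+\one[u_{j,i}<-1]\big)\Big)
\]
is $(1,4(\kappa+1)D_H)$-emulable on the set where no $u_{j,i}$ lies in $\{-1,0,1\}$. Apply these maps for $h=H,\dots,1$ to $(x/\tau,0)$. On each orthant in $u$, the map $(u,y)\mapsto(y-s(u))/\tau$ is affine of full rank, so preimages of null sets are null. The composition $x\mapsto(z(x),t(x))\in\R^2$ is therefore emulable with $H$ hidden layers on an open set of full measure. On this set
\[
f^\tau=\one[t=0]\,\psi_\sigma(z)=\lim_{\lambda\to\infty}\psi_\sigma(z+\lambda t).
\]
The function $\psi_\sigma$ is bounded and is realized by one hidden layer of some width $w_0$. Two applications of dominated convergence finish the proof.
\end{proof}

\section{Lower and upper bounds combined: the depth hierarchy}\label{sec:main}

Theorem~\ref{thm:main} combines Theorem~\ref{thm:lower} with Proposition~\ref{prop:upper}. Theorem~\ref{thm:intro} follows from it and from Propositions~\ref{prop:pplower} and~\ref{prop:ppupper}. We close with the application to the determinant and with a converse statement.

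\subsection{One target for all activation functions that are not piecewise polynomial}

\begin{theorem}\label{thm:main}
Let $H\in\N$, $\delta\in(0,1)$, let $\sigma$ be tame and not piecewise polynomial, and let $d$ be sufficiently large in terms of $H,\delta,\sigma$. Take $c$ and $\Lambda$ from Lemma~\ref{lem:choice} and $p$ from Setting~\ref{set}. Then for every activation family $\cA$ and all sufficiently small $\tau>0$ the function
\[
f(x)=\exp\big(-(x_{D+1}-p(x_1,\dots,x_D))^2/\tau^2\big),\qquad x\in\R^d,
\]
has the following properties.
\begin{enumerate}
\item There is an ANN $\Psi$ with $H+1$ hidden layers and width at most $d$ such that $\|\cR_\sigma(\Psi)-f\|\le\delta\|f\|$.
\item Every $F\in\cF_\cA(d,H,N)$ with $N\le d^{(\ln d)^c}$ satisfies $\|F-f\|\ge(1-\delta)\|f\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi(z)=e^{-z^2}$, so that $f$ is $\psi^{[\tau]}$ with $d-D-1$ unused variables. For large $d$ we have $\max\{n^{k+1},w_0\}\le d$, and Proposition~\ref{prop:upper} gives (i). Theorem~\ref{thm:lower} with $N=\lfloor d^{(\ln d)^c}\rfloor\le n^{\Lambda k/H-1}$ gives (ii).
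\end{proof}

\subsection{The hierarchy for all tame nonaffine activation functions}\label{ss:proofintro}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Choose $\delta>0$ with $(1-2\delta)/(1+\delta)>\varepsilon$. It suffices to find a function $f$ and an ANN $\Psi$ with $H+1$ hidden layers and width at most $d$ such that
\begin{equation}\label{eq:suff}
\|\cR_\sigma(\Psi)-f\|\le\delta\|f\|,\qquad\cE\big(f,\cF_{\{\sigma\}}(d,H,N)\big)\ge1-\delta,
\end{equation}
where $N$ is the integer part of the claimed lower bound. Indeed, every $F$ in this class then satisfies
\[
\|F-\cR_\sigma(\Psi)\|\ge(1-2\delta)\|f\|>\varepsilon\|\cR_\sigma(\Psi)\|,
\]
and we obtain $\Psi_d$ by rescaling the output layer of $\Psi$. There are three cases.

If $\sigma$ is not piecewise polynomial, \eqref{eq:suff} is Theorem~\ref{thm:main} with $\cA=\{\sigma\}$.

If $\sigma$ is piecewise polynomial but not a polynomial, use Setting~\ref{set:pp} with the largest $m$ such that $4(\kappa+1)(m+1)^H\le d$. For large $d$ and small $\tau$, Propositions~\ref{prop:pplower} and~\ref{prop:ppupper} give \eqref{eq:suff} for $f=f^\tau$ and all $N\le2^{m/2}$. For a suitable $c>0$ and large $d$ we have $2^{m/2}\ge\exp(cd^{1/H})\ge d^{(\ln d)^c}$.

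Finally, let $\sigma$ be a polynomial of degree $\kappa\ge2$. The functions $\sigma(au+b)$ span all polynomials in $u$ of degree at most $\kappa$. By \eqref{eq:polar}, one hidden layer computes products of $\kappa$ numbers exactly. Hence $H+1$ hidden layers of width independent of $d$ realize the Hermite polynomial $f$ of degree $\kappa^{H+1}$ in $x_1$. With at most $H$ levels one obtains only polynomials of degree at most $\kappa^H$, and these are orthogonal to $f$ with respect to $\varphi$. So \eqref{eq:suff} holds for every $N$.
\end{proof}

\subsection{The determinant needs unbounded depth}

The next result concerns a fixed explicit target, at the price of asking for arbitrary accuracy.

\begin{corollary}\label{cor:det}
For every $H\in\N$ there is $c>0$ such that for all large $d$, all activation families $\cA$, and all $N\le d^{(\ln d)^c}$, no sequence in $\cF_\cA(d^2,H,N)$ converges to $\det\colon\R^{d\times d}\to\R$ in measure on a nonempty open set. In contrast, $\det$ is $(O(\ln d),d^{O(1)})$-emulable for every tame $\sigma$ that is not piecewise polynomial.
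\end{corollary}

\begin{proof}
The determinant is an entry of a product of $O(d)$ matrices of size $d^{O(1)}$ with affine entries \cite{MV}. Multiplying them in pairs and using Lemma~\ref{lem:emul} proves the second assertion.

For the first, apply Lemma~\ref{lem:choice} to $\lfloor d^{1/H}\rfloor$ and decrease $c$, so that $n^{(k+1)H}\le d$ and $N\le n^{\Lambda k/H-1}$. Let $P=p_1\cdots p_J$. Then $\partial_IP$ is a permutation matrix, and \eqref{eq:gadget} gives a formula for $P$ with at most $J(kn^k)^H\le d$ leaves. Following Valiant \cite{Val}, represent leaves by labeled edges, sums by parallel composition, and products by series composition. In the resulting acyclic graph all paths from source to sink have length $K$, and their weights add up to $P$. Identify source and sink, and let $L(x)$ be the weighted adjacency matrix, padded with zeros to size $d\times d$. It is linear in $x\in\R^D$. All cycles pass through the identified vertex, so
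\[
\det(\mathrm{Id}+L(x))=1+(-1)^{K-1}P(x).
\]

Suppose that $F_\nu\to\det$ in measure on a compact cube $Q$ of invertible matrices. By Lemma~\ref{lem:smooth} we may assume that the activation functions are $C^K$. There are $t_\nu\downarrow0$ such that $|F_\nu-\det|\le t_\nu$ on at least half of $Q$ for large $\nu$. Apply Lemma~\ref{lem:deriv} to $(F_\nu-\det)/t_\nu$ on these sets. It provides $A_\nu\in Q$ at which all derivatives of $F_\nu-\det$ of order at most $K$ are $O(t_\nu)$. Hence the functions
\[
x\longmapsto F_\nu\big(A_\nu(\mathrm{Id}+L(x))\big)/\det A_\nu
\]
have tensors $\partial_I$ at $x=0$ which converge to $(-1)^{K-1}\partial_IP$. These tensors are eventually invertible, which contradicts Proposition~\ref{prop:rank}.
\end{proof}

The functions $u^2$, $e^u$, $\max\{u,\theta\}^{-1}$, and $\max\{u,\theta\}^{-1/2}$, $\theta>0$, can be added to any activation family \cite{Spe}, and $4uv=(u+v)^2-(u-v)^2$. On a compact set, a block of softmax attention, gating, or layer normalization therefore takes a bounded number of levels and polynomially many neurons. Thus Corollary~\ref{cor:det} also applies to transformers with tame activation functions, a bounded number of blocks, polynomial size, and arbitrary real weights.

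\subsection{Exponential bounds would imply algebraic circuit lower bounds}

The size of an algebraic circuit is its number of wires. Its product depth is the largest number of product gates, of arbitrary fan-in, on a path.

\begin{proposition}\label{prop:converse}
Let $\sigma(u)=1/(1+u^2)$, let $h\in\N$, and let $S\colon\N\to\N$ be nondecreasing. Assume that for all $s$, every real polynomial with degree and circuit size at most $s$ has a circuit of product depth at most $h$ and size at most $S(s)$. Then the realization of every scalar-valued ANN with $L\ge1$ hidden layers and $P$ parameters is a limit with respect to $\|\cdot\|$ of realizations of ANNs with $2h+3$ hidden layers and $(P\cdot S(P^{O(L)}))^{O(1)}$ parameters.
\end{proposition}

\begin{proof}
We have $\sigma(A/B)=B^2/(A^2+B^2)$. Clearing denominators layer by layer writes the preactivations of the last hidden layer as $A_j/B$, where $A_j$ and $B>0$ are polynomials of degree and circuit size $P^{O(L)}$. By assumption they have circuits of product depth at most $h$ and size $S(P^{O(L)})$.

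Let $E$ and $\ell$ be the Taylor polynomials of degree $q$ of $\exp$ and $\ln(1+\cdot)$ at $0$. Then $u_1\cdots u_q$ is the coefficient of $t^q$ in $E(\sum_i\ell(tu_i))$. It is thus a fixed linear combination of the values of this polynomial at $q^2+1$ points $t$. By Lemma~\ref{lem:emul}, the product is $(2,q^{O(1)})$-emulable. So $2h$ hidden layers emulate $B$ and all $A_j$.

One more hidden layer yields $B^{-2}=\lim_{\lambda\to\infty}\lambda^2\sigma(\lambda B)$, and another yields $A_j\cdot B\cdot B^{-2}$. Finally we append the last hidden layer and the output layer of the given ANN. Since $\sigma$ is bounded, dominated convergence applies.
\end{proof}

Suppose that \eqref{eq:intro} held for this $\sigma$ and every $H$ with $\exp(d^c)$ on the right-hand side. Taking $H=2h+3$, we would rule out $S(s)=\exp(s^{o(1)})$ for every $h$. To our knowledge, lower bounds of this strength are not known for algebraic circuits of arbitrary constant depth.

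\begin{thebibliography}{99}\small
\bibitem{Bar} G.~Bareilles, A.~Gehret, J.~Aspman, J.~Lep\v{s}ov\'a, J.~Mare\v{c}ek. Deep learning as the disciplined construction of tame objects. arXiv:2509.18025.
\bibitem{BDS} C.~S.~Bhargav, S.~Dutta, N.~Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. MFCS 2022.
\bibitem{BGO} C.~Bortolotto, F.~Ganacim, R.~I.~Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
\bibitem{Dan} A.~Daniely. Depth separation for neural networks. COLT 2017.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{ES} R.~Eldan, O.~Shamir. The power of depth for feedforward neural networks. COLT 2016.
\bibitem{GGJ} L.~Gonon, R.~Graeber, A.~Jentzen. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality. arXiv:2301.08284.
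\bibitem{GIJK} P.~Grohs, S.~Ibragimov, A.~Jentzen, S.~Koppensteiner. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. arXiv:2103.04488.
\bibitem{HJKN} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854.
\bibitem{JSW} A.~Jentzen, D.~Salimova, T.~Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. arXiv:1809.07321.
\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993).
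\bibitem{LST} N.~Limaye, S.~Srinivasan, S.~Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. FOCS 2021.
\bibitem{LTR} H.~W.~Lin, M.~Tegmark, D.~Rolnick. Why does deep and cheap learning work so well? \emph{J.\ Stat.\ Phys.} 168 (2017).
\bibitem{MV} M.~Mahajan, V.~Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J.\ Theoret.\ Comput.\ Sci.} (1997).
\bibitem{MP} V.~Maiorov, A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999).
\bibitem{NW} N.~Nisan, A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Comput.\ Complexity} 6 (1996/97).
\bibitem{PW} J.~Pila, A.~J.~Wilkie. The rational points of a definable set. \emph{Duke Math.\ J.} 133 (2006).
\bibitem{RT} D.~Rolnick, M.~Tegmark. The power of deeper networks for expressing natural functions. ICLR 2018.
\bibitem{Saf} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
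\bibitem{Spe} P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J.\ Reine Angew.\ Math.} 508 (1999).
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. COLT 2016.
\bibitem{Val} L.~G.~Valiant. Completeness classes in algebra. STOC 1979.
\bibitem{VS} G.~Vardi, O.~Shamir. Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.
\end{thebibliography}

\end{document}
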